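\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathcal{L}_\beta}
\newcommand{\tn}{\widetilde{\nabla}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Finite Length of Stochastic ADMM for Non-smooth and Non-convex Optimization: A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bian, Liang and Zhang stated that bounded iterates of variance-reduced stochastic ADMM have finite expected length on semialgebraic problems, for every Kurdyka--\L ojasiewicz (KL) exponent $\theta<1$. We show by an example that this is false, so their theorem cannot be proved at full strength. We then give a short proof of a corrected version. With their step-size conditions unchanged, the conclusion holds whenever the two-sided KL exponent satisfies $\theta<1-\kappa$, where $\kappa<1/16$ is an explicit measure of the noise. This covers every $\theta\le 15/16$, and the condition $\kappa<1-\theta$ is sharp up to an absolute factor. For all exponents, the step lengths raised to the power $17/16$ are summable in expectation. The proof telescopes a single potential function and uses no KL inequality in expectation.
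\end{abstract}

\noindent\textbf{Key words.} Non-convex optimization $\cdot$ stochastic ADMM $\cdot$ variance reduction $\cdot$ KL inequality

\noindent\textbf{AMS subject classifications.} 90C26 $\cdot$ 90C15 $\cdot$ 65K05

\section{Introduction}

Many models in imaging and machine learning combine a smooth loss, averaged over a large data set, with a non-smooth penalty on a linear transform of the unknown. They have the form
\begin{equation}\label{model}
\min_{x\in\R^d} H(x)+F(Ax),\qquad H=\tfrac1n\textstyle\sum_{i=1}^n H_i,
\end{equation}
where $A:\R^d\to\R^m$ is linear and both $H$ and $F$ may be non-convex. For deterministic descent methods, the KL inequality shows that bounded trajectories have finite length and therefore converge. We study how much of this survives when $\nabla H$ is only estimated.

\subsection{Alternating direction method of multipliers}

Splitting $z=Ax$ in \eqref{model} gives the augmented Lagrangian
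\[
\Lb(x,z,u)=F(z)+H(x)+\langle u,Ax-z\rangle+\tfrac\beta2\|Ax-z\|^2 .
\]
Given $\beta,\tau,\sigma>0$, a starting pair $(x_0,u_0)$ and a gradient estimator $\tn H$, the stochastic ADMM of Bian, Liang and Zhang \cite{BLZ} is
\begin{equation}\label{alg}
\begin{aligned}
z_{t+1}&\in\arg\min\nolimits_z \Lb(x_t,z,u_t),\\
x_{t+1}&=x_t-\tfrac1\tau\big(\tn H(x_t)+A^Tu_t+\beta A^T(Ax_t-z_{t+1})\big),\\
u_{t+1}&=u_t+\sigma\beta(Ax_{t+1}-z_{t+1}).
\end{aligned}
\end{equation}
Their main theorem concerns bounded iterates on a semialgebraic problem with any KL exponent $\theta\in[0,1)$. Under the conditions recalled in Assumption~\ref{assum}, it asserts that either a critical point is reached in finitely many steps, or
\begin{equation}\label{FL}
\sum_{t}\E\big[\|x_{t+1}-x_t\|+\|z_{t+1}-z_t\|+\|u_{t+1}-u_t\|\big]<\infty .
\end{equation}

\subsection{Contributions}

We do not prove this assertion for every $\theta$, because it is false for $\theta$ near $1$. Our results are as follows.
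\begin{itemize}
\item[1.] We give a short, self-contained proof of \eqref{FL} for two-sided exponents $\theta<1-\kappa$, without the finite-termination alternative. The conditions of \cite{BLZ} force $\kappa<1/16$, so nothing more is required when $\theta\le15/16$. Any larger exponent is covered by increasing $\beta$ and $\tau$.
\item[2.] Under the hypotheses of \cite{BLZ}, with no restriction on $\theta$, the same proof gives \eqref{FL} with each norm raised to the power $17/16$.
\item[3.] We construct an instance that meets every hypothesis of \cite{BLZ}, never reaches a critical point, and has infinite length with probability at least $1/2$. It has $\kappa\le3\cdot10^4(1-\theta)$.
\end{itemize}

Two choices make the proof short. First, we measure progress just after the $z$-update. There the two residuals that drive the algorithm form a subgradient, so no separate subgradient estimate is needed. Second, we desingularize the merit value and the stored variance together, by a function of two variables. This yields one supermartingale. It replaces the analysis of cluster sets, the expected KL inequality and the multi-step recursion of \cite{BLZ}, none of whose results we use.

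\subsection{Related work}

The argument of \cite{BLZ} combines the deterministic analysis of Bo\c t and Nguyen \cite{BN} with a KL inequality in expectation from Driggs et al.\ \cite{DTLDS}. N.~Zhang \cite{Z} recently showed that the latter inequality can fail. The example in \cite{Z} has finite length, so it leaves \eqref{FL} undecided. The replacement principle given there yields almost sure finite length when the limiting objective value is deterministic. Fest, Repetti and Chouzenoux \cite{FRC} allow a random limit, in a framework where the Lyapunov values eventually stay above it. Dereich and Kassing \cite{DK} control excursions below a critical level for stochastic gradient descent with decaying step-sizes. Here the step-sizes are constant, and the limiting value may be random and approached from either side.

Several of our ingredients are known. Adding the squared gradient of the Lagrangian to $\Lb$ goes back to Di Pillo and Grippo \cite{DG}, and minimizing out $z$ gives the proximal augmented Lagrangian of \cite{DKJ}. The two estimator inequalities are merged as in \cite{DTLDS,Z}. The covering argument that makes the KL inequality uniform is standard \cite{BST,DK}, and we state it through the distance to a finite set of values, as Josz does \cite{J}. Looking for a concave special function is in the spirit of Burkholder's method \cite{O}. To our knowledge, the potential \eqref{W}, the condition $\kappa<1-\theta$ and the counterexample are new.

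\paragraph{Paper organisation}
Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:conv} states the positive results and Section~\ref{sec:ex} the counterexample. Complete proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

We write $\E_t$ for expectation conditional on everything computed before $\tn H(x_t)$ is drawn, which includes $x_t$, $u_t$ and $z_{t+1}$. The error $e_t=\tn H(x_t)-\nabla H(x_t)$ is taken to be square integrable. A random sequence is \emph{bounded} if it stays in a deterministic bounded set; see Remark~\ref{rem:stop} for pathwise boundedness. The symbol $\partial$ denotes the limiting subdifferential, and $C$ is a deterministic constant that may change from line to line.

\begin{definition}[{\cite{DTLDS,BLZ}}]\label{VR}
The estimator is \emph{variance-reduced}, with constants $V_1,V_2,V_\Upsilon\ge0$ and $\rho\in(0,1]$, if there are finitely many adapted square-integrable vectors $v_t^i$ such that $\Upsilon_t=\sum_i\|v_t^i\|^2$ and $\Gamma_t=\sum_i\|v_t^i\|$ satisfy, for $t\ge1$,
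\begin{align}
\E_t\|e_t\|^2&\le\Upsilon_t+V_1\big(\E_t\|x_{t+1}-x_t\|^2+\|x_t-x_{t-1}\|^2\big),\label{mse}\\
\E_t\|e_t\|&\le\Gamma_t+V_2\big(\E_t\|x_{t+1}-x_t\|+\|x_t-x_{t-1}\|\big),\nonumber\\
\E_t\Upsilon_{t+1}&\le(1-\rho)\Upsilon_t+V_\Upsilon\big(\E_t\|x_{t+1}-x_t\|^2+\|x_t-x_{t-1}\|^2\big),\label{geo}
\end{align}
and if $\E\|x_t-x_{t-1}\|^2\to0$ implies $\E\Upsilon_t\to0$ and $\E\Gamma_t\to0$.
\end{definition}

The last requirement follows from \eqref{geo}. SAGA and SARAH are examples \cite{DTLDS}. Our positive results use only \eqref{mse} and \eqref{geo}.

\begin{definition}[KL exponent]\label{KL}
A proper lower semi-continuous function $f$ has \emph{(two-sided) exponent} $\theta\in[0,1)$ if, for each $\bar X$ with $0\in\partial f(\bar X)$, there are $C,\epsilon>0$ such that
\[
|f(X)-f(\bar X)|^\theta\le C\dist(0,\partial f(X))
\quad\text{whenever } \|X-\bar X\|<\epsilon,\ \ 0<|f(X)-f(\bar X)|<\epsilon .
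\]
\end{definition}

Every proper lower semi-continuous semialgebraic function has such an exponent. This is the semialgebraic case of the non-smooth Sard theorem and KL inequality of \cite{BDLS}, and it is the only outside result we use.

The KL inequality in \cite{BLZ} is imposed only where $f(X)>f(\bar X)$. The two versions agree at local minimizers, but the two-sided exponent can be larger at other critical points. Part (a) of Theorem~\ref{main} needs the two-sided exponent. Part (b) and Theorem~\ref{counter} hold under either convention.

\section{Convergence analysis}\label{sec:conv}

Put $\lambda=\lambda_{\min}(AA^T)$, $B=\tau I-\beta A^TA$ and $V=V_1+V_\Upsilon/\rho$. We work under the conditions of \cite{BLZ}.

\begin{assumption}\label{assum}\leavevmode
\begin{itemize}
\item[\textbf{A.1)}] $F$ is proper and lower semi-continuous, and $F$ and $H$ are bounded below.
\item[\textbf{A.2)}] $A$ is surjective, that is, $\lambda>0$.
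\item[\textbf{A.3)}] Each $H_i$ has an $L$-Lipschitz gradient.
\item[\textbf{A.4)}] The estimator is variance-reduced, $2\tau\ge\beta\|A\|^2$, and for some $\eta,C_2>0$,
\[
\tilde\eta:=\tau-\tfrac{L+\beta\|A\|^2}{2}-\tfrac{4\sigma\tau^2}{\beta\lambda}-\tfrac{8(\sigma\tau+L)^2}{\sigma\beta\lambda}-\tfrac1{2\eta}-\big(\tfrac{64}{\sigma\beta\lambda}+\eta\big)V-C_2>0 .
\]
\end{itemize}
\end{assumption}

Define the constants
\[
a=\tau-\frac{L+\beta\|A\|^2}{2},\qquad k=\frac{\sigma}{\beta\lambda},\qquad \kappa=\frac{48V}{a^2},
\]
and, at the point $P_t=(x_t,z_{t+1},u_t)$, the residuals
\[
r_t=Ax_t-z_{t+1},\qquad p_t=\nabla H(x_t)+A^Tu_t,\qquad g_t=p_t+\beta A^Tr_t .
\]
Thus $g_t=\nabla_x\Lb(P_t)$ and $r_t=\nabla_u\Lb(P_t)$. We track a merit value $Y_t$, its guaranteed decrease $D_t$, the cost $N_t$ of the noise, and the stored variance $b_t$:
\[
\begin{aligned}
Y_t&=\Lb(P_t)+\tfrac1{\beta\lambda}\|p_t\|^2, &\qquad D_t&=\tfrac{a}{4\tau^2}\|g_t\|^2+\tfrac k4\|p_t\|^2,\\
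N_t&=\tfrac5{2a}\|e_t\|^2, & b_t&=\tfrac4a\big(\tfrac1\rho\Upsilon_t+\tfrac32V\|x_t-x_{t-1}\|^2\big).
\end{aligned}
\]
All of these except $N_t$ are known before $\tn H(x_t)$ is drawn.

\begin{theorem}\label{descent}
Under Assumption~\ref{assum} we have $a>0$ and $\kappa<1/16$, and for all $t\ge1$,
\begin{align}
Y_{t+1}&\le Y_t-D_t+N_t,\label{d1}\\
\E_t[N_t+b_{t+1}]&\le(1-\tfrac\rho3)\,b_t+\kappa D_t.\label{d2}
\end{align}
\end{theorem}

\begin{proof}[Outline]
The change in $\|p_t\|^2/(\beta\lambda)$ offsets the ascent caused by the multiplier update, which gives \eqref{d1}. A weighted sum of \eqref{mse} and \eqref{geo} gives \eqref{d2}. See Appendix~\ref{app1}.
\end{proof}

In \cite{BLZ} the KL hypothesis is placed on
\[
\Phi(x,z,u,x',u')=\Lb(x,z,u)+C_0\|A^T(u-u')+\sigma B(x-x')\|^2+C_1\|x-x'\|^2,
\]
where $C_0=\frac{4(1-\sigma)}{\sigma^2\beta\lambda}$ and $C_1=\frac{8(\sigma\tau+L)^2}{\sigma\beta\lambda}$. The iterates are written $X_t=(x_t,z_t,u_t,x_{t-1},u_{t-1})$.

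\begin{theorem}\label{main}
Let Assumption~\ref{assum} hold, let $\{X_t\}$ be bounded, and let $\Phi$ have exponent $\theta$. If $\alpha\in[1,2)$ and $(2-\alpha)\theta<1-\kappa$, then
\begin{equation}\label{power}
\sum_{t\ge1}\E\|X_{t+1}-X_t\|^\alpha<\infty .
\end{equation}
In particular:
\begin{itemize}
\item[(a)] If $\theta<1-\kappa$, for instance if $\theta\le15/16$, then \eqref{FL} holds and $X_t$ converges almost surely to a critical point of $\Phi$.
\item[(b)] For every semialgebraic $\Phi$, \eqref{power} holds with $\alpha=17/16$.
\end{itemize}
\end{theorem}

\begin{proof}[Outline]
The full proof is in Appendix~\ref{app2}.

\noindent\textbf{Step 1.} Compactness gives a finite set $S$ with $\dist(Y_t,S)\le CD_t^{1/(2\theta)}$, where we may take $\theta\ge1/2$.

\noindent\textbf{Step 2.} We construct $W(y,b)$, concave in $b$, such that $W(Y_t-\omega,b_t)$ is a supermartingale for every level $\omega$.

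\noindent\textbf{Step 3.} We sum over $\omega\in S$ and telescope.
\end{proof}

\begin{remark}[The tail estimate of \cite{BLZ}]\label{rem:tail}
The theorem in \cite{BLZ} also asserts that, for some $m_0$ and all $i>m_0$,
\begin{multline*}
\sum_{t=m_0}^i\E\big[\|x_{t+1}-x_t\|+\|x_t-x_{t-1}\|+\|u_{t+1}-u_t\|\big]\\
\le R_{m_0}+K_3\big(\phi(\E\Psi_{m_0}-\Phi^*_{m_0})-\phi(\E\Psi_{i+1}-\Phi^*_{i+1})\big).
\end{multline*}
Here $R_{m_0}\ge0$ and $K_3>0$ are explicit, and $\Psi_t$ is $\Phi(X_t)$ plus fixed multiples of $\Upsilon_t$, $\|e_{t-1}\|^2$ and $\|x_t-x_{t-1}\|^2$. The function $\phi(s)$ is an unspecified multiple of $s^{1-\theta}$, and $\Phi_t^*$ is an unspecified non-decreasing sequence tending to $\lim\E\Phi(X_t)$. Because of this freedom, the estimate follows from part (a).
\end{remark}

\begin{remark}[Meeting the condition $\theta<1-\kappa$]\label{rem:par}
Theorem~\ref{main} also holds when $\theta$ is an exponent of the objective $H+F\circ A$, which does not depend on the parameters. Multiplying $\beta$ and $\tau$ by a common large factor preserves A.4 and makes $\kappa$ arbitrarily small. The condition can therefore be met on every semialgebraic problem.
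\end{remark}

\begin{remark}[Pathwise boundedness]\label{rem:stop}
If boundedness is dropped from Theorem~\ref{main}, then $\sum_t\|X_{t+1}-X_t\|^\alpha<\infty$ almost surely on the event $\{\sup_t\|X_t\|<\infty\}$.
\end{remark}

The three remarks are proved in Appendix~\ref{app3}.

\section{A counterexample}\label{sec:ex}

\begin{theorem}\label{counter}
For every sufficiently large integer $q$ there is an instance of \eqref{alg} in $\R^3$ such that:
\begin{itemize}
\item[(i)] Assumption~\ref{assum} holds and $\{X_t\}$ is bounded;
\item[(ii)] $\Phi$ is semialgebraic with exponent $\theta=1-\frac1{2q}$, and $\kappa\le3\cdot10^4(1-\theta)$;
\item[(iii)] no $X_t$ is a critical point of $\Phi$;
\item[(iv)] $\sum_t\|x_{t+1}-x_t\|=\infty$ with probability at least $1/2$.
\end{itemize}
\end{theorem}

\begin{proof}[Outline]
The objective has two sheets, $-s^{2q}$ and $+s^{2q}$. Descent increases $s$ on the first and decreases it on the second. Near $s=0$ the sheets are so close that rare errors, of conditional variance $O(1/q)$ times the squared step, can move the iterate between them. We use such errors to make $s$ oscillate with amplitude at least $1/j$ in round $j$, with failure probability $O(1/j^2)$. See Appendix~\ref{app4}.
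\end{proof}

The estimator is biased and designed for this instance, both of which Definition~\ref{VR} permits. It is neither SAGA nor SARAH.

\section{Conclusion}

For the class of estimators in Definition~\ref{VR}, finite length depends on the size of the noise relative to $1-\theta$. It holds when $\kappa<1-\theta$, and it can fail when $\kappa$ is a fixed multiple of $1-\theta$. We have not determined the best constant. We also leave open whether SAGA and SARAH themselves need such a restriction, and whether the one-sided exponent suffices in Theorem~\ref{main}(a).

\appendix
\section{Proofs of main theorems}\label{app}

\subsection{Proof of Theorem~\ref{descent}}\label{app1}

\textbf{Constants.} From $\tilde\eta>0$ we obtain
\begin{equation}\label{const}
8k(\tau+L/\sigma)^2<a<\tau,\qquad
12k\tau^2+\frac{64V}{\sigma\beta\lambda}<a\le\tau-\frac{\beta\lambda}2\le\frac{\tau^2}{2\beta\lambda}.
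\end{equation}
The second chain gives $\sigma<1/24$. By the AM--GM inequality it also gives $a>\frac{2\tau}{\beta\lambda}\sqrt{768V}\ge\sqrt{768V}$, so $\kappa<1/16$.

\medskip\noindent\textbf{Proof of \eqref{d1}.} Put
\[
\Delta=x_{t+1}-x_t=-\frac{g_t+e_t}\tau,\quad \varepsilon=\frac{\|e_t\|}a,\quad w=\beta A^T(r_t+A\Delta),\quad \delta=\frac{\nabla H(x_{t+1})-\nabla H(x_t)}\sigma .
\]
By smoothness, the $x$-update changes $\Lb$ by at most $\langle g_t,\Delta\rangle+(\tau-a)\|\Delta\|^2$. The $u$-update adds $\sigma\beta\|r_t+A\Delta\|^2\le k\|w\|^2$. The next $z$-update does not increase $\Lb$. Hence
\begin{equation}\label{e1}
\Lb(P_{t+1})-\Lb(P_t)\le-a\|\Delta\|^2+a\varepsilon\|\Delta\|+k\|w\|^2 .
\end{equation}
We have $p_{t+1}=p_t+\sigma(w+\delta)$ and $h:=p_t+w=-B\Delta-e_t$. Since $\|B\|\le\tau$ and $a<\tau$,
\[
M:=\|h\|+\|\delta\|\le(\tau+L/\sigma)(\|\Delta\|+\varepsilon).
\]
Using $2\langle p_t,\delta\rangle\le\frac23\|p_t\|^2+\frac32\|\delta\|^2$, then $\sigma<1/24$, and finally \eqref{const}, we get
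\[
\begin{aligned}
k\|w\|^2+\frac{\|p_{t+1}\|^2-\|p_t\|^2}{\beta\lambda}
&=k\big(\|h\|^2-\|p_t\|^2+2\langle p_t,\delta\rangle+\sigma\|h+\delta-p_t\|^2\big)\\
&\le2kM^2-\tfrac k4\|p_t\|^2\ \le\ \tfrac a4(\|\Delta\|+\varepsilon)^2-\tfrac k4\|p_t\|^2 .
\end{aligned}
\]
Add this to \eqref{e1} and use $\|g_t\|/\tau\le\|\Delta\|+\varepsilon$:
\[
Y_{t+1}-Y_t+D_t\le a\big(-\|\Delta\|^2+\varepsilon\|\Delta\|+\tfrac12(\|\Delta\|+\varepsilon)^2\big)=N_t-\tfrac a2(\|\Delta\|-2\varepsilon)^2\le N_t .
\]

\noindent\textbf{Proof of \eqref{d2}.} Add $2/3$ times \eqref{mse} to $1/\rho$ times \eqref{geo}, and then add $\frac32V\E_t\|\Delta\|^2$ to both sides. Since $\frac32(1-\frac\rho3)\ge1$, this gives
\[
\E_t\big[\tfrac23\|e_t\|^2+\tfrac a4b_{t+1}\big]\le(1-\tfrac\rho3)\tfrac a4b_t+\tfrac52V\,\E_t\|\Delta\|^2 .
\]
Young's inequality gives $\|\Delta\|^2\le\frac65\|g_t\|^2/\tau^2+6\varepsilon^2$. As $15V/a^2<1/24$, it follows that
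\[
\tfrac52V\|\Delta\|^2\le\tfrac a4\kappa D_t+\tfrac1{24}\|e_t\|^2 .
\]
Substitute this bound, move the last term to the left, and multiply by $4/a$. \qed

\subsection{Proof of Theorem~\ref{main}}\label{app2}

An exponent can always be increased, and $1/2<1-\kappa$, so we may assume $\theta\ge1/2$.

\medskip\noindent\textbf{Step 1: finitely many levels.} Fix a closed ball containing every $P_t$. Let $K$ be the set of points $P=(x,z,u)$ in this ball for which $z$ minimizes $\Lb(x,\cdot,u)$. If $P^j\in K$ and $P^j\to P$, then for every $z'$,
\[
\Lb(P)\le\liminf_j\Lb(P^j)\le\limsup_j\Lb(P^j)\le\Lb(x,z',u).
\]
So $K$ is compact, and taking $z'=z$ shows that $\Lb$ is continuous on $K$.

For $P\in K$ we have $\Phi(x,z,u,x,u)=\Lb(P)$, and
\[
\xi(P)=(\nabla_x\Lb(P),\,0,\,Ax-z,\,0,\,0)\in\partial\Phi(x,z,u,x,u).
\]
Each $\bar P\in K$ therefore has a neighbourhood in $K$ on which
\begin{equation}\label{local}
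|\Lb(P)-\Lb(\bar P)|^\theta\le C\|\xi(P)\| .
\end{equation}
This follows from Definition~\ref{KL} if $\xi(\bar P)=0$, and from continuity otherwise. Take a finite subcover, and let $S$ be the set of values of $\Lb$ at its centres.

Since $\beta\sqrt\lambda\|r_t\|\le\|g_t-p_t\|$, we have $\|\xi(P_t)\|^2=\|g_t\|^2+\|r_t\|^2\le CD_t$. Also $|Y_t-\Lb(P_t)|\le CD_t$, and $Y_t$ and $D_t$ are bounded. Hence
\begin{equation}\label{levels}
\dist(Y_t,S)\le CD_t^{1/(2\theta)} .
\end{equation}

\noindent\textbf{Step 2: the potential.} Put $\vartheta=(2-\alpha)\theta$ and $c=1-\kappa-\vartheta$. Both lie in $(0,1)$. For $y\in\R$ and $b\ge0$, define
\begin{equation}\label{W}
W(y,b)=\inf_{\mu>0,\ \mu\ge-cy}\Big\{\frac{\vartheta}{1-\vartheta}\,\mu^{1-\vartheta}+(y+b)\,\mu^{-\vartheta}\Big\}.
\end{equation}
For $y\ge0$ this is the usual desingularizing function $(y+b)^{1-\vartheta}/(1-\vartheta)$, written as the infimum of its tangent lines. As an infimum of increasing affine functions of $b$, the function $W$ is concave and non-decreasing in $b$. Moreover,
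\begin{equation}\label{transfer}
W(y+N,b)\le W(y,b+N)\qquad(N\ge0),
\end{equation}
because the left side minimizes the same expression over a set that is at least as large.

Away from the origin, the infimum is attained at $\mu=\max\{y+b,-cy\}>0$. So $W$ is continuous, and away from the origin it is $C^1$ with
\begin{equation}\label{grad}
\partial_bW=\mu^{-\vartheta},\qquad
\partial_yW=\mu^{-\vartheta}\Big(1-c\vartheta\,\frac{\mu-y-b}{\mu}\Big)\ge\mu^{-\vartheta}\big(\kappa+c(1-\vartheta)\big).
\end{equation}
The inequality uses $-c(y+b)\le-cy\le\mu$. In particular, $W$ is increasing in $y$.

Fix $\omega\in S$, and put $y_t=Y_t-\omega$ and $G_t=(D_t+b_t)^{1/2}$. By \eqref{d1} and \eqref{transfer}, and then by Jensen's inequality and \eqref{d2},
\[
\E_tW(y_{t+1},b_{t+1})\le\E_tW(y_t-D_t,\,N_t+b_{t+1})\le W\big(y_t-D_t,\ (1-\tfrac\rho3)b_t+\kappa D_t\big).
\]
On the segment from $(y_t,b_t)$ to this last point we have $\mu\le|y_t|+G_t^2$. By \eqref{grad}, the derivative of $W$ along the segment, parametrized by $[0,1]$, is at most $-\mu^{-\vartheta}\big(c(1-\vartheta)D_t+\frac\rho3b_t\big)$. With $c_1=\min\{c(1-\vartheta),\rho/3\}$ and the convention $0/0=0$, we conclude that
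\begin{equation}\label{super}
\E_tW(y_{t+1},b_{t+1})\le W(y_t,b_t)-\frac{c_1G_t^2}{(|y_t|+G_t^2)^\vartheta}.
\end{equation}

\noindent\textbf{Step 3: telescoping.} Let $Z_t=\sum_{\omega\in S}W(Y_t-\omega,b_t)$. By \eqref{levels}, the quantity $\dist(Y_t,S)+G_t^2$ is at most $CG_t^{1/\theta}$ when $G_t\le1$, and at most $CG_t^2$ otherwise. Sum \eqref{super} over $\omega\in S$ and keep only the decrement of the level nearest to $Y_t$. Since $2-\vartheta/\theta=\alpha$, there is $c_2>0$ with
\begin{equation}\label{Z}
\E_tZ_{t+1}\le Z_t-c_2\min\{G_t,1\}^\alpha .
\end{equation}
We have $\E Z_1<\infty$, and $Z_t\ge\sum_\omega W(Y_t-\omega,0)$ is bounded below. Therefore $\sum_t\E\min\{G_t,1\}^\alpha<\infty$.

It remains to compare the steps with $G_t$. Recall that $x_{t+1}-x_t=-(g_t+e_t)/\tau$ and $u_{t+1}-u_t=\sigma\beta(r_t+A(x_{t+1}-x_t))$. By \eqref{d2}, $\E_t\|e_t\|^2\le CG_t^2$, so
\begin{equation}\label{steps}
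\E_t\big[\|x_{t+1}-x_t\|^2+\|u_{t+1}-u_t\|^2\big]\le CG_t^2 .
\end{equation}
Because the iterates are bounded, $G_t$ may be replaced here by $\min\{G_t,1\}$. Jensen's inequality then proves \eqref{power} for the $x$- and $u$-components. The $z$-component follows from $z_{t+1}=Ax_{t+1}-(u_{t+1}-u_t)/(\sigma\beta)$.

For (a), take $\alpha=1$. Almost surely the path has finite length and $G_t\to0$, so $P_t$ converges to a point of $K$ at which $\xi=0$. For (b), a semialgebraic $\Phi$ has some exponent $\theta<1$, and $\frac{15}{16}\theta<1-\kappa$. \qed

\subsection{Proofs of the remarks}\label{app3}

\textbf{Remark~\ref{rem:tail}.} By (a) and the continuity of $\Lb$ on $K$, the sequence $F(z_t)$ is bounded and converges almost surely. The same then holds for $\Phi(X_t)$. By \eqref{mse} and \eqref{geo}, $\E\Psi_t$ has the same limit as $\E\Phi(X_t)$. Take $\Phi_t^*=\inf_{j\ge t}\E\Psi_j-1/t$. The numbers $\gamma_t=\E\Psi_t-\Phi_t^*$, $t\ge2$, are positive and tend to $0$. Let $m_0$ be the last index at which $\gamma_t$ is maximal. Then $\inf_{i>m_0}(\gamma_{m_0}^{1-\theta}-\gamma_{i+1}^{1-\theta})>0$, while the left side of the estimate is bounded by \eqref{FL}. So a sufficiently large multiple of $s^{1-\theta}$ serves as $\phi$.

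\medskip\noindent\textbf{Remark~\ref{rem:par}.} The exponent of $\Phi$ was used only for \eqref{local}. Let $f=H+F\circ A$. For $P\in K$, put $r=Ax-z$ and $\hat x=x-A^T(AA^T)^{-1}r$, so that $A\hat x=z$. Minimality of $z$ gives $\nabla H(\hat x)+A^T(u+\beta r)\in\partial f(\hat x)$, and this vector has norm $O(\|\xi(P)\|)$. Also
\[
\Lb(P)-f(\hat x)=\langle\nabla H(x)+A^Tu,\,x-\hat x\rangle+O(\|r\|^2)=O(\|\xi(P)\|^2).
\]
Thus any exponent $\theta\ge1/2$ of $f$ yields \eqref{local}. When $\beta$ and $\tau$ are scaled up together, the positive quantity $\tau-\beta\|A\|^2/2-12k\tau^2$ grows linearly, the remaining terms subtracted in $\tilde\eta$ do not grow, and $a\to\infty$.

\medskip\noindent\textbf{Remark~\ref{rem:stop}.} The first chain in \eqref{const} gives $\beta\lambda>32L$. Since $\lambda\|u_t\|^2\le2\|p_t\|^2+2\|\nabla H(x_t)\|^2$ and $\|\nabla H\|^2\le2L(H-\inf H)$, we always have
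\[
Y_t\ge\inf F+H(x_t)-\tfrac1{2\beta}\|u_t\|^2+\tfrac1{\beta\lambda}\|p_t\|^2\ge\inf F+\inf H .
\]
Let $T$ be the first time at which $\|P_t\|>R$, and build $S$ and $Z_t$ from this ball. Then \eqref{Z} holds for $t<T$, and $Z_{t\wedge T}$ is bounded below. Telescoping on $\{T>1\}$ and using \eqref{steps} gives
\[
\E\sum_{1\le t<T}\min\{\|x_{t+1}-x_t\|+\|u_{t+1}-u_t\|,\,1\}^\alpha<\infty .
\]
This proves the claim on $\{T=\infty\}$. Now take the union over integers $R$. \qed

\subsection{Proof of Theorem~\ref{counter}}\label{app4}

Take $H=0$, $A=I$, $\beta=\tau=1$, $\sigma=1/48$, $L=C_2=1/q$ and $\eta=4$. Define
\[
F(s,y,v)=\tfrac12v^2+
\begin{cases}
-s^{2q}, & 0\le s\le\frac12,\ y\le0,\\
+s^{2q}, & 0\le s\le\frac12,\ y>0,\\
+\infty, & \text{otherwise}.
\end{cases}
\]
This function is semialgebraic, lower semi-continuous and bounded below.

\medskip\noindent\textbf{Step 1: reduction to a proximal iteration.} Start from $u_0=0$ and use the estimator
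\[
\tn H(x_t)=e_t=-\frac{\sigma u_t+\zeta_t}{1+\sigma},
\]
where $\zeta_t$ is a random vector along the $y$-axis, chosen in Step 3. Substitution in \eqref{alg} gives
\begin{equation}\label{red}
z_{t+1}=\prox_F(x_t+u_t),\qquad x_{t+1}+u_{t+1}=z_{t+1}+\zeta_t,\qquad u_{t+1}=\frac{u_t+\sigma\zeta_t}{1+\sigma}.
\end{equation}

\noindent\textbf{Step 2: the proximal map.} For $s\in(0,\frac12]$ and $i\in\{0,1\}$, we claim that $\prox_F(s,3is^q,v)=(s',3is^q,v/2)$, where
\begin{equation}\label{prox}
\begin{aligned}
i=0:&\quad 0\le s'-s\le2q(s')^{2q-1},\ \text{with equality on the right unless } s'=\tfrac12;\\
i=1:&\quad s-s'=2q(s')^{2q-1}>0 .
\end{aligned}
\end{equation}
In both cases $|s'-s|\le2q4^{1-q}s'$.

The $v$-coordinate separates, so we ignore it. If $i=0$, moving $y$ cannot lower the proximal objective. Then $s'$ minimizes $-(s')^{2q}+\frac12(s'-s)^2$ on $[0,\frac12]$. This function is strictly convex for large $q$, which gives the first line of \eqref{prox}. For large $q$ its minimum is at least $-(s')^{2q}\ge-2s^{2q}$.

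If $i=1$, every candidate with $y\le0$ therefore costs at least $\frac92s^{2q}-2s^{2q}$. This exceeds the cost $s^{2q}$ of not moving. So $y$ is unchanged, and minimizing $(s')^{2q}+\frac12(s'-s)^2$ gives the second line.

\medskip\noindent\textbf{Step 3: the noise.} We maintain $x_t+u_t=(s_t,\,3i_ts_t^q,\,2^{-t})$, starting from $s_0=1/200$ and $i_0=0$. By \eqref{prox}, $s_{t+1}$ and $d_t=|s_{t+1}-s_t|$ are known at time $t$. After drawing $i_{t+1}$, we set
\[
\zeta_t=(0,\ 3i_{t+1}s_{t+1}^q-3i_ts_t^q,\ 0).
\]
Time is divided into rounds $j=200,201,\dots$, and a round ends when $i$ switches from $1$ to $0$. In round $j$, call step $t$ \emph{active} if
\[
i_t=0\ \text{ and }\ 2/j\le s_{t+1}<\tfrac12,\qquad\text{or}\qquad i_t=1\ \text{ and }\ s_{t+1}\le1/j .
\]
At an active step, switch $i$ with probability $\pi_t=4d_t/s_{t+1}$. At other steps, leave $i$ unchanged. For large $q$ we have $2|\log(s_{t+1}/s_t)|\le\pi_t<1$.

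\medskip\noindent\textbf{Step 4: proof of (i)--(iii).} We have $\|\zeta_t\|\le3q2^{1-q}d_t+3s_{t+1}^q|i_{t+1}-i_t|$. At active steps, \eqref{prox} gives $\pi_ts_{t+1}^{2q}=2d_t^2/q$. Hence
\[
\E_t\|\zeta_t\|^2\le\big(18q^24^{1-q}+36/q\big)d_t^2\le\nu d_t^2,\qquad\nu=37/q .
\]
Since $u_t$ lies on the $y$-axis, $d_t\le\|x_{t+1}-x_t\|$. With $\rho=\sigma/(1+\sigma)$, convexity gives
\[
\|e_t\|^2\le\|u_t\|^2+\|\zeta_t\|^2,\qquad\|u_{t+1}\|^2\le(1-\rho)\|u_t\|^2+\rho\|\zeta_t\|^2 .
\]
So Definition~\ref{VR} holds with $\Upsilon_t=\|u_t\|^2$, $\Gamma_t=\|u_t\|$, $V_1=\nu$, $V_2=\sqrt\nu$ and $V_\Upsilon=\rho\nu$. Thus $V=74/q$, and $\tilde\eta\to\frac12-12\sigma-\frac18=\frac18$ as $q\to\infty$. The vectors $\zeta_t$ are uniformly bounded, so \eqref{red} shows that $\{X_t\}$ is bounded. This proves (i).

Here $B=0$, so
\[
\Phi=F(z)+\langle u,x-z\rangle+\tfrac12\|x-z\|^2+C_0\|u-u'\|^2+C_1\|x-x'\|^2 .
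\]
Let $\xi\in\partial\Phi(X)$, with $z=(s,y,v)$. Reading off the components of $\xi$ shows in turn that $x-x'$, $u-u'$, $x-z$, $u$ and some element of $\partial F(z)$ are all $O(\|\xi\|)$. The third coordinate of that element is $v$, and its first is $\pm2qs^{2q-1}$ when $0<s<\frac12$. Therefore
\[
\dist\big(\Phi(X),\{0,\pm4^{-q}\}\big)\le C\big(\|\xi\|^2+\|\xi\|^{2q/(2q-1)}\big),
\]
and $\Phi$ has exponent $\theta=1-\frac1{2q}$. Moreover $\kappa/(1-\theta)=7104/a^2\to28416$ as $q\to\infty$. This proves (ii).

Critical points of $\Phi$ satisfy $x=x'$, whereas the third coordinate of $x_t$ is $2^{-t}$. This proves (iii).

\medskip\noindent\textbf{Step 5: proof of (iv).} Suppose round $j$ starts with $i=0$ and $s\le2/j$, as the first round does. Without a switch, $s_t$ increases deterministically and reaches $\frac12$ in finitely many steps. Along that path the active steps form a non-empty block $t_0,\dots,t_1$ with $s_{t_0}\le2/j$ and $s_{t_1+1}\ge\frac14$. The conditional probability that no switch occurs is therefore at most
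\[
\exp\Big(-\sum_{t=t_0}^{t_1}\pi_t\Big)\le\Big(\frac{s_{t_0}}{s_{t_1+1}}\Big)^2\le\frac{64}{j^2}.
\]
After a switch to $i=1$, the path without further switches decreases to $s=0$. Along it $\sum\pi_t=\infty$ over the active steps, so a switch back occurs almost surely. The next round then starts with $s\le1/j\le2/(j+1)$, as required.

All rounds are thus completed with probability at least $1-\sum_{j\ge200}64/j^2>1/2$. In a completed round $j$, the coordinate $s$ falls from at least $2/j$ to at most $1/j$. On that event,
\[
\sum_t\|x_{t+1}-x_t\|\ge\sum_td_t\ge\sum_{j\ge200}\frac1j=\infty ,
\]
which proves (iv). \qed

\end{document}
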